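# A Sharp Quadratic Barrier for Marginal Gain Based Task Allocation with Discounted Rewards in General Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many marginal gain evaluations $n$ robots need to allocate $r$ tasks, when rewards are discounted by distance and by a factor $\lambda$ per task performed. Li, Shin and Tsourdos apply nearly linear threshold greedy algorithms to this objective, with a stated ratio of $1/2-\epsilon$. We show that, for fixed $\lambda<1$, the worst-case ratio of those algorithms tends to $(1-\lambda)/(2-\lambda)$ as $r\to\infty$ and $\epsilon\to0$. We then determine how far any algorithm can improve on this. Suppose that each robot has its own arbitrary travel metric, and that the instance is accessible only through exact marginal gains of arbitrary task lists. Then $r$ evaluations per robot give ratio $1-\lambda$. For $n\le r$, every larger constant ratio needs $\Omega(nr^2)$ evaluations in total, even with randomisation, unlimited communication and equal task values. This many evaluations suffice to learn the whole objective. In the same model with general task values, a ratio $\alpha\ge 8/(1+\lambda+\dots+\lambda^{r-1})$ takes a per-robot budget of $\Theta(\alpha r^2)$ evaluations deterministically, and $\Theta(\alpha^2r^2+r)$ with success probability $2/3$. Only evaluations are counted.

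**Key words:** Multi-robot systems, task allocation, discounted rewards, threshold greedy, query lower bounds.

## 1 Introduction

A team of robots usually divides its tasks by bidding. Each robot computes what a task would add to its current plan, and the team agrees on the winners. The number of these marginal gain evaluations is a standard measure of running time.

Li, Shin and Tsourdos [1] proposed Decreasing Threshold Task Allocation (DTTA) and its lazy version LDTTA, building on the thresholds of [2]. For monotone submodular set functions, both reach ratio $1/2-\epsilon$ with $O(\frac r\epsilon\ln\frac r\epsilon)$ evaluations per robot. Their application is a surveillance objective with two discounts: $\lambda_d$ per unit of distance and $\lambda=\lambda_n$ per task. For $\lambda=1$ this is a time-discounted reward of the kind used with the consensus-based bundle algorithm [3]. For $\lambda=1$ and one robot it is the discounted-reward TSP, which has a constant-factor approximation when all distances are given [4].

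The surveillance objective depends on the order of the tasks. The appendix of [1] shows that the gain from appending a task is positive and diminishing. However, the proof of the ratio also needs the greedy list followed by the optimal list to be worth at least the optimal list, and this fails. The need for such a condition is known for string submodular functions [5], and failures of submodularity in allocation scores are discussed in [6]. The theorem of [1] for set functions is unaffected. The question left is whether *any* algorithm obtains the stated ratio on this objective with nearly linearly many evaluations.

Existing lower bounds do not answer it. For submodular allocation, $r$ evaluations per robot already give ratio $1/2$ [7]. Under a cardinality constraint, constant ratios need nearly linearly many queries [8, 9], and the exact ratio $1-1/e$ needs $\Omega(r^{4/3})$ deterministic queries [10].

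The closest earlier arguments hide a small structure among many pairs. They give quadratic bounds for metric problems [11], and bounds of order $r^2/k^2$ for planted $k$-cliques [12], when a query inspects one pair. Communication arguments extend planted clique bounds to linear queries of bounded precision [13]. A marginal gain is a stronger query, because it reveals the exact length of a whole path. If a cluster is hidden in an otherwise uniform metric, then $O(r)$ paths cover all pairs and a binary search finds it.

This paper proves that a quadratic barrier holds nevertheless, and locates it exactly.

- **Threshold greedy** (Theorem 1). For fixed $\lambda<1$, large $r$ and small $\epsilon$, its worst-case ratio approaches $(1-\lambda)/(2-\lambda)$. This equals $1/51$ at the value $\lambda=0.98$ used in [1].
- **All algorithms** (Theorem 2, the main result). With robot-specific metrics, access through marginal gains and $n\le r$, the best constant ratio attainable with $o(r^2)$ evaluations per robot is exactly $1-\lambda$. In this model, ratio $1/2-\epsilon$ at nearly linear cost is therefore possible if and only if $\lambda\le 1/2+\epsilon$.
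- **The trade-off** (Theorem 3). In the same model, we find the cost of every ratio above a constant multiple of the greedy ratio, up to absolute constants. For $\lambda=1$, a budget of $\Theta(r\ln r)$ gives at best $\Theta(\ln r/r)$ deterministically and $\Theta(\sqrt{\ln r/r})$ with probability $2/3$.
- **The plane** (Theorem 4). The limit $1-\lambda$ persists for algorithms that evaluate only extensions of their committed lists. It also persists for $o(r^2)$ objective values of finite precision.

To our knowledge, these bounds are new. Masking planted values by noise is in the spirit of [9]. Lemma 2 adapts the classical comparison of a product measure with its translate [14] to adaptive queries. Lemma 4 perturbs an instance orthogonally to the queries, an idea used for deterministic algorithms in [15].

Section 2 defines the model. Section 3 gives the algorithms and proves the theorems. Section 4 presents a counterexample within the simulation parameters of [1], and Section 5 concludes.

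## 2 Preliminaries

Let $\mathcal A$ be a set of $n$ robots and $\mathcal T$ a set of $r$ tasks.

**Definition 1 (Task allocation [1]).** Robot $a$ has a start $s_a$, weights $w_{aj}\in(0,1]$ and a metric $D_a$ on $\mathcal T\cup\{s_a\}$. Points may coincide. For a list $P=(j_1,\dots,j_k)$ of distinct tasks, put $j_0=s_a$ and

$$
f_a(P)=\sum_{t=1}^k w_{aj_t}\,\lambda_d^{\tau_t}\,\lambda^t,\qquad \tau_t=\sum_{i=1}^tD_a(j_{i-1},j_i). \tag{1}
$$

Here $\lambda_d\in(0,1)$ and $\lambda\in(0,1]$. An allocation gives disjoint lists $P_a$ to the robots and has value $\sum_af_a(P_a)$. The largest value is $OPT$.

In [1], $w_{aj}$ is the product of a fitness $m_{aj}$ and an importance $v_j$, and the tasks lie in the plane. Outside Section 4 we choose the unit of length so that $\lambda_d=e^{-1}$. Write

$$h_k=1+\lambda+\dots+\lambda^{k-1}.$$

**Definition 2 (Evaluation).** An evaluation by robot $a$ takes any nonempty list and returns the last term of (1) as an exact real number. This is the marginal gain of the last task given the preceding ones.

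An algorithm knows $n,r,\lambda_d,\lambda$ and learns everything else through adaptive evaluations. Communication and other computation are free, and all decision rules are measurable. A full value $f_a(P)$ can be obtained with $|P|$ evaluations.

**Definition 3 (Prize and excess, following [4]).** The prize of $j$ is $\pi_{aj}=f_a((j))$. The excess of a leg is

$$x_a(u,v)=D_a(s_a,u)+D_a(u,v)-D_a(s_a,v)\ge0.$$

The following facts are proved in the appendix.

**Lemma 1.**

1. *The $t$-th term of (1) equals $\lambda^{t-1}\pi_{aj_t}\exp\big(-\sum_{i=2}^tx_a(j_{i-1},j_i)\big)$.*
2. *Deleting tasks from a list does not decrease the term of any remaining task.*
3. *For $U\subseteq\mathcal T$, a total of $|U|^2$ evaluations determine $f_a$ on all lists from $U$.*

In the main hard instances, weights and start distances are fixed. Each unknown distance is a known constant plus a fixed positive multiple, common to all of them, of one coordinate of a vector $y\in\mathbb R^N$. After taking logarithms, an evaluation is equivalent to $\langle q,y\rangle$, where $q\in\{0,1\}^N$ marks the unknown legs of the list. Formula (1) supplies answers for every $y\in\mathbb R^N$, whether or not $y$ defines a metric.

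**Definition 4 (Record and cell).** Fix a deterministic algorithm. The record $\omega$ of a halting run consists of its evaluated robot-list pairs, in order, and its output. It does not include the answers. The cell $E_\omega$ is the set of $y\in\mathbb R^N$ that produce $\omega$. Let $V_\omega$ be the span of the vectors $q$ in $\omega$.

There are countably many cells, and they are disjoint. A translation orthogonal to $V_\omega$ changes no answer, so

$$
E_\omega+g=E_\omega\qquad\text{for all }g\perp V_\omega. \tag{2}
$$

## 3 Algorithms and Analysis

### 3.1 Algorithms

**Algorithm 1 (Threshold run [1]).** Let $\epsilon\in(0,1)$ and $d=\max_{a,j}\pi_{aj}$. Consider the thresholds $\theta=d,d(1-\epsilon),\dots$ that are at least $\epsilon d/r$. At each one, repeatedly append an unassigned task to a robot for which it has gain at least $\theta$, until no such pair remains.

The choices are arbitrary. This covers DTTA and LDTTA, because the winners of one consensus step have distinct robots and tasks and can be listed one at a time.

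The next three algorithms supply the matching upper bounds. Algorithms 3 and 4 use exhaustive search after their evaluations.

**Algorithm 2 (Matching).** Evaluate all prizes. Return a maximum-prize matching of robots to tasks.

**Algorithm 3 (Partition).** Split $\mathcal T$ into $\lfloor1/\alpha\rfloor$ groups of nearly equal size. Learn every $f_a$ on each group by Lemma 1(3). Return the best allocation that uses a single group.

**Algorithm 4 (Sampling).** Evaluate all prizes. Learn every $f_a$ on a uniformly random set $U$ of $\min\{r,\lceil6\alpha r\rceil\}$ tasks. Return the better of the best single robot-task pair and the best allocation of $U$.

### 3.2 Analysis of Threshold Greedy

**Theorem 1.** *Every threshold run has value at least*

$$\frac{1-\epsilon}{1+h_r+\epsilon}\,OPT.$$

*For every $r\ge2$ and $\delta>0$, there is an instance with two robots on a line and unit weights on which every threshold run has value at most $\big(\frac1{1+h_{r-1}}+\delta\big)OPT$.*

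**Proof.** By Lemma 1(2), gains only fall during a run. Hence each assignment has gain at least $1-\epsilon$ times any gain then available. Every gain left at the end is below $\epsilon d/(r(1-\epsilon))$.

Let $F\ge d$ be the value of the run. Let $p_j$ be the gain with which task $j$ was assigned, and $g_a$ the first gain of robot $a$. Each is zero if undefined. The pair $(a,j)$ has gain $\pi_{aj}$ until $j$ is assigned or $a$ receives a task. Therefore

$$(1-\epsilon)\pi_{aj}\le p_j+g_a+\epsilon d/r.$$

The $t$-th term of an optimal list is at most $\lambda^{t-1}$ times its prize. Summing over the optimal lists gives $(1-\epsilon)OPT\le F+h_rF+\epsilon F$.

For the example, put robot 1 at $0$, one task at $L$, robot 2 at $2L+\xi$, and $r-1$ tasks at $-L-\xi$, where $\xi>0$. Only robot 1 and the lone task attain $d=\lambda e^{-L}$, so that pair is assigned first. Every later gain is at most $de^{-2L}$, and so $F\le d(1+re^{-2L})$.

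Giving the lone task to robot 2 and the others to robot 1 yields $de^{-\xi}(1+h_{r-1})$. Let $L\to\infty$ and $\xi\to0$. ∎

### 3.3 Analysis of the Quadratic Barrier

**Theorem 2.** *Fix $\lambda\in(0,1]$ in the model of Section 2.*

*(a) Ratio $1/h_r\ge1-\lambda$ is attained with $r$ evaluations per robot, and ratio $1$ with $r^2$ evaluations per robot.*

*(b) For every $\alpha\in(1-\lambda,1]$ there are $c>0$ and $r_0$ such that the following holds for $r\ge r_0$ and $1\le n\le r$. If a randomised algorithm has expected value at least $\alpha\,OPT$ on all unit-weight instances, then on one of them it makes at least $cnr^2$ evaluations in expectation.*

**Proof of (a).** For each $t$, the $t$-th tasks of the optimal lists form a matching. By Lemma 1(1), their terms sum to at most $\lambda^{t-1}$ times the value of Algorithm 2. Summing over $t$ proves the first claim. The second follows from Lemma 1(3). ∎

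For (b), we hide a cluster under bounded noise. Let $z\in[0,1]^N$ have independent coordinates with density $\varphi(x)=630x^4(1-x)^4$. Put

$$Y(x)=\frac{2}{x^2(1-x)^2},\qquad\text{so that }\ \mathbb E\,Y(z_i)^2=2520.$$

The next lemma shows that an adaptive algorithm notices a shift only through its projection on the queries.

**Lemma 2.** *Let $y=y_0+z$ with $y_0$ fixed, and let a deterministic algorithm halt almost surely on $y$. Let $\Pi$ be the orthogonal projection on $V_\omega$ for the record $\omega$ of $y$. For every $b\in\mathbb R^N$ and every union $\mathcal B$ of cells,*

$$
\Pr[y-b\in\mathcal B]\le2\Pr[y\in\mathcal B]+2\,\mathbb E\,\eta,\qquad \eta=\sum_i(\Pi b)_i^2\,Y(z_i).
$$

**Proof.** Extend $\varphi$ by zero outside $[0,1]$. For $0<x<1$ and real $u$,

$$
\sqrt{\varphi(x+u)\varphi(x-u)}\ge\varphi(x)\max\{0,1-u^2Y(x)\}. \tag{3}
$$

Indeed, the right side vanishes if $|u|\ge\min\{x,1-x\}$. Otherwise the left side equals

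$$\varphi(x)\Big(1-\frac{u^2}{x^2}\Big)^2\Big(1-\frac{u^2}{(1-x)^2}\Big)^2,$$

and (3) follows from $2x^{-2}+2(1-x)^{-2}\le Y(x)$.

Let $p$ be the density of $z$. Fix a cell $E_\omega$, and let $u$ now be the projection of $b$ on $V_\omega$. By (2), $y\pm b\in E_\omega$ if and only if $y\pm u\in E_\omega$. Thus

$$
\begin{aligned}
\Pr[y-b\in E_\omega]+\Pr[y+b\in E_\omega]
&=\int_{E_\omega-y_0}\big(p(z+u)+p(z-u)\big)\,dz\\
&\ge2\int_{E_\omega-y_0}\sqrt{p(z+u)\,p(z-u)}\,dz\\
&\ge2\,\mathbb E\big[\mathbf 1_{y\in E_\omega}(1-\eta)\big].
\end{aligned}
$$

The last step multiplies (3) over the coordinates.

Sum over the cells outside $\mathcal B$. The left side sums to at most $2-\Pr[y-b\in\mathcal B]$. The right side sums to at least $2-2\Pr[y\in\mathcal B]-2\,\mathbb E\eta$. Rearranging proves the lemma. ∎

The opposite shift $y+b$ serves only to cancel the first-order terms. It need not be a valid instance.

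**The hard instances.** Since $\alpha>1-\lambda$, there is $k\ge2$ with $\alpha h_k>1$. Choose $\zeta\in(0,1)$, then $\sigma>0$, then $H>0$, such that

$$
\alpha(1-\zeta)^3h_k\ge1+4\zeta,\qquad e^{-2\sigma k}\ge1-\zeta,\qquad e^{-\sigma H}/\sigma\le\zeta. \tag{4}
$$

These constants depend only on $\alpha$ and $\lambda$. Call $m=\min\{n,\lfloor\zeta r/k^2\rfloor\}$ of the robots *active*. For large $r$ we have $m\ge1$. Put $\kappa=\binom k2$ and $N=m\binom r2$, with one coordinate for each active robot and each pair of tasks.

Each active robot independently draws a cluster $K_a$. It is empty with probability $\zeta$, and is otherwise a uniform $k$-subset of $\mathcal T$. With independent noise $z$ as above, set

$$
D_a(u,v)=\sigma(1+z_{a,uv})+\sigma H\cdot\mathbf 1[\{u,v\}\not\subseteq K_a],\qquad D_a(s_a,u)=\sigma(H+2),
$$

for distinct tasks $u,v$. The first summand lies in $[\sigma,2\sigma]$, so it satisfies the triangle inequality. So does the second. Task distances are at most $\sigma(H+2)$, so adding the start preserves the inequality.

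All weights are $1$. Measure value in units of the common prize of the active robots. The other robots have fixed uniform metrics, with distances so large that together they can collect at most $\zeta$.

Say that an active robot *hits* if the first two tasks of its output list both belong to $K_a$.

**Lemma 3.** *Let $Q$ be the total number of evaluations of a randomised algorithm on this distribution. The average $\bar p$ of the $m$ hit probabilities satisfies*

$$
\bar p\le\frac{2\kappa}{\binom r2}+\frac{102H^2\kappa^2}{\zeta}\sqrt{\frac{\mathbb EQ}{N}}.
$$

**Proof.** Assume $\mathbb EQ<\infty$. Let $b_{a,K}$ equal $H$ on the coordinates of robot $a$ that are pairs inside $K$, and zero elsewhere. The unknown distances are $\sigma(1+H+y_i)$, where $y=z-\sum_ab_{a,K_a}$. Let $\Pi$ be the projection belonging to the actual run, and define

$$
\eta_a=\binom rk^{-1}\sum_{|K|=k}\ \sum_i(\Pi b_{a,K})_i^2\,Y(z_i).
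$$

Fix a robot $a$, a $k$-set $K$, the other clusters and the random seed. Apply Lemma 2 with $y_0=-\sum_{a'\ne a}b_{a',K_{a'}}$ and $b=b_{a,K}$. Let $\mathcal B$ consist of the cells whose output for $a$ starts with two tasks of $K$. In the lemma, $y$ is then the instance with $K_a=\emptyset$, and $y-b$ is the instance with $K_a=K$.

A fixed pair lies in a fraction $\kappa/\binom r2$ of the sets $K$. Averaging over $K$, the other clusters and the seed gives

$$
\Pr[a\text{ hits}]\le\frac{2\kappa}{\binom r2}+2\,\mathbb E[\eta_a\mid K_a=\emptyset]\le\frac{2\kappa}{\binom r2}+\frac2\zeta\,\mathbb E\eta_a. \tag{5}
$$

Let $M=\binom rk^{-1}\sum_{a,K}b_{a,K}b_{a,K}^{\top}$. This matrix is symmetric and nonnegative, and each row sums to $H^2\kappa^2/\binom r2$. That number bounds its operator norm. Since $\Pi$ is an orthogonal projection,

$$
\sum_a\eta_a=\sum_i(\Pi M\Pi)_{ii}\,Y(z_i)\le\frac{H^2\kappa^2}{\binom r2}\sum_i\Pi_{ii}\,Y(z_i).
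$$

Moreover, $\sum_i\Pi_{ii}^2\le\operatorname{tr}\Pi\le Q$. The Cauchy–Schwarz inequality, which needs no independence between $\Pi$ and $z$, gives

$$\mathbb E\sum_i\Pi_{ii}Y(z_i)\le\sqrt{2520N\,\mathbb EQ}\le51\sqrt{N\,\mathbb EQ}.$$

Average (5) over $a$ and use $N=m\binom r2$. ∎

**Proof of Theorem 2(b).** A nonempty cluster meets another cluster with probability at most $mk^2/r\le\zeta$. A robot that visits its own nonempty cluster collects at least $e^{-2\sigma k}h_k$. Hence

$$\mathbb E\,OPT\ge m(1-\zeta)^3h_k.$$

Call a leg between tasks *long* if it is not inside the robot's cluster. Before its first long leg, an active robot collects at most $1$ if it does not hit, and at most $k$ if it does. Every leg has length at least $\sigma$, so all later terms sum to at most

$$e^{-\sigma H}\sum_{t\ge1}e^{-\sigma t}\le e^{-\sigma H}/\sigma\le\zeta.$$

Including the inactive robots, the expected value of the algorithm is at most $m(1+2\zeta+k\bar p)$. By (4), ratio $\alpha$ therefore forces $k\bar p\ge2\zeta$.

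For large $r$ we have $2k\kappa/\binom r2\le\zeta$, and Lemma 3 yields

$$
\mathbb EQ\ge\Big(\frac{\zeta^2}{102kH^2\kappa^2}\Big)^2\,m\binom r2.
$$

As $n\le r$, the number $m$ is at least a constant fraction of $n$. Some instance of the distribution thus needs $cnr^2$ evaluations in expectation. ∎

All distances of the active robots lie in the interval $[\sigma,\sigma(H+2)]$, which does not depend on $r$.

### 3.4 Analysis of the Trade-off

When $\lambda$ is close to $1$, ratios that shrink with $r$ are also of interest. An algorithm has *budget* $Q$ if no robot ever makes more than $Q$ evaluations.

**Theorem 3.** *In the model of Section 2, let $n\ge1$, $\lambda\in(0,1]$ and $8/h_r\le\alpha\le1$. The least budget that guarantees value $\alpha\,OPT$ is $\Theta(\alpha r^2)$ for deterministic algorithms. It is $\Theta(\alpha^2r^2+r)$ for randomised algorithms that succeed with probability at least $2/3$. The implied constants are absolute.*

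Note that $\alpha r\ge8$ and $r\ge8$, since $h_r\le r$.

**Proof of the upper bounds.** Let $c_j$ be the term of task $j$ in an optimal allocation, or zero if $j$ is unassigned. By Lemma 1(2), any set $U$ has an allocation of value at least $\sum_{j\in U}c_j$. Some group of Algorithm 3 therefore has value at least $\alpha\,OPT$. Its budget is at most $2\alpha r^2+r$.

Algorithm 4 has budget at most $r+49\alpha^2r^2$. It succeeds if $U=\mathcal T$, or if some $c_j\ge\alpha\,OPT$. Otherwise each task is sampled with probability $p\ge6\alpha$, and the sampling indicators have nonpositive covariances. So $\sum_{j\in U}c_j$ has mean $p\,OPT$ and variance at most $p\alpha\,OPT^2$. By Chebyshev's inequality, the failure probability is at most $p\alpha/(p-\alpha)^2\le6/25$. ∎

The construction of Theorem 2 loses extra powers of $k$, partly because its noise must be as small as the distances inside a cluster. To avoid this loss, we place the hidden tasks along a shortest path.

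**The hard instances.** One robot is active, and we omit its index. Number the tasks $1,\dots,r$ and call the start $0$. Index the $N=\binom r2$ task pairs $u<v$ by $i=1,\dots,N$, in nondecreasing order of the gap $v-u$. Put

$$B=40N^2\,N!,\qquad \mu_i=B^{N-i+1},\qquad L=\mu_1.$$

For $K\subseteq\mathcal T$, define the distribution $\Pr_K$ as follows. Set $y_i=0$ if pair $i$ lies inside $K$. Draw each other $y_i$ independently and uniformly from $[\mu_i,2\mu_i]$. With $y_{0v}=0$, let

$$
D(u,v)=L(v-u)+y_{uv}\quad(0\le u<v\le r),\qquad w_v=e^{-L(r-v)}.
$$

To check the triangle inequality, take $u<v<v'$. The inequalities bounding $D(u,v)$ and $D(v,v')$ hold because all $y_i\le2L$. The third reads $y_{uv'}\le y_{uv}+y_{vv'}$. It is trivial if $u=0$ or if all three points are in $K$. Otherwise one of the pairs $uv$, $vv'$ is not inside $K$. That pair has a smaller gap than $uv'$, so its coordinate alone is at least $y_{uv'}$.

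All prizes equal $\lambda e^{-Lr}$, which we take as the unit of value. A forward leg has excess $y_{uv}$, and a backward leg has excess at least $2L$. Visiting $K$ in increasing order thus gives $h_{|K|}$. A list that does not start with two tasks of $K$ gives at most $1+re^{-B}\le3/2$. The other robots have fixed metrics and can collect at most $1/2$ together.

Given a record, form the matrix whose rows are its vectors $q$. Call column $i$ a *pivot* if it is not a linear combination of earlier columns. With budget $Q$ there are at most $Q$ pivots. Let $\delta=1/(20N)$ and

$$G=\{y:(1+\delta)\mu_i\le y_i\le(2-\delta)\mu_i\text{ for all }i\}.$$

Then $\Pr_\emptyset[G]\ge1-2\delta N=0.9$.

**Lemma 4.** *If no pair inside $K$ is a pivot of $\omega$, then $\Pr_K[E_\omega]\ge\Pr_\emptyset[E_\omega\cap G]$.*

**Proof.** Let $I$ be the set of pairs inside $K$. Each column $i\in I$ is a combination of the pivot columns $j<i$, with coefficients $c_{ji}$. By Cramer's rule, each coefficient is a ratio of determinants of $0/1$ matrices of order at most $N$. Hence $|c_{ji}|\le N!$.

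Take $y\in E_\omega\cap G$. Add $\sum_{i\in I,\,i>j}c_{ji}y_i$ to each pivot coordinate $j$, and then set the coordinates in $I$ to zero. No answer changes, so the new point lies in $E_\omega$. Pivot $j$ moves by at most

$$N\cdot N!\cdot2\mu_j/B=\delta\mu_j,$$

so the new point lies in the support of $\Pr_K$.

For fixed $(y_i)_{i\in I}$, this map translates the remaining coordinates. These are uniform on the same box under both distributions. Therefore $\Pr_K[E_\omega]\ge\Pr_\emptyset[E_\omega\cap G\mid(y_i)_{i\in I}]$. Taking expectations completes the proof. ∎

**Proof of the lower bounds in Theorem 3.** Let $k=\lceil4/\alpha\rceil$, so that $k\le5/\alpha\le5r/8$. For $t<k$ we have $t<h_r/2$. As $(1-\lambda)h_r\le1$, it follows that $\lambda^t\ge1-t(1-\lambda)>1/2$. Thus $\alpha h_k>2$.

For each record, mark its pivots and the first pair in the active robot's output list. At most $Q+1$ pairs are marked. If a $k$-set $K$ contains no marked pair, then Lemma 4 applies. Moreover, on instances from $\Pr_K$ the output of this record has value at most $2<\alpha\,OPT$.

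*Deterministic algorithms.* Choose a cell with $\Pr_\emptyset[E_\omega\cap G]>0$. Its graph of marked pairs has no independent $k$-set, since otherwise Lemma 4 gives an instance on which the algorithm fails. Turán's theorem gives an independent set of size at least $r^2/(2(Q+1)+r)$. Hence

$$Q+1>\frac{r^2}{2k}\Big(1-\frac kr\Big)\ge\frac{3\alpha r^2}{80}.$$

Since $\alpha r^2\ge64$, this implies $Q\ge\alpha r^2/50$.

*Randomised algorithms.* A uniform $k$-set contains a given pair with probability at most $k^2/r^2$. Fix the seed and sum Lemma 4 over the cells. For uniform $K$, the failure probability is at least

$$0.9\big(1-(Q+1)k^2/r^2\big).$$

This must be at most $1/3$, so $Q+1>r^2/(2k^2)\ge\alpha^2r^2/50$.

It remains to show $Q=\Omega(r)$. Give one uniformly random task weight $1$ and the others weight $\alpha/3$. Give the active robot a uniform metric with a large distance, and make the other robots negligible and independent of this choice. Then ratio $\alpha$ requires the list to start with the heavy task. An answer differs from that of the instance without a heavy task only if the heavy task is last in the evaluated list. The success probability is thus at most $(Q+1)/r$, which gives $Q\ge r/2$. Combining the two bounds completes the proof. ∎

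### 3.5 Analysis in the Plane

Theorem 2(b) does not hold for planar Euclidean distances. There, $x_a(u,v)+x_a(v,u)=2D_a(u,v)$, so the excesses to and from at most three landmark tasks determine all excesses. Hence $O(r)$ exact evaluations reveal $f_a$. The limit $1-\lambda$ returns under either of two natural restrictions.

**Theorem 4.** *Consider one robot in the Euclidean plane with unit weights, and let $2\le k\le r$.*

*(a) Suppose an algorithm appends tasks irrevocably and evaluates only one-task extensions of its current list. Then its worst-case expected ratio is at most $1/h_k+k/r$.*

*(b) Suppose an algorithm sees only $Q$ full values $f(P)$, each with an adversarial relative error of at most some fixed $\delta>0$. Then its worst-case expected ratio is at most $1/h_k+(Q+1)k^2/r^2$.*

**Proof.** Space the tasks evenly on a circle around the start, with neighbours at distance $\ell$. Choose a uniform $k$-set $K$ and move its tasks to the position of its first member. All prizes are equal, and we take them as the unit. Then $OPT\ge h_k$. A nonempty list that does not start with two tasks of $K$ has value in $[1,1+re^{-\ell}]$.

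In (a), the answers before the first commitment do not depend on $K$. So the first task lies in $K$ with probability at most $k/r$.

In (b), for large $\ell$ the oracle may answer $1$ on every nonempty list that does not start with two tasks of $K$. Consider the run in which all these answers are $1$. Its queries and output have at most $Q+1$ leading pairs, and $K$ contains one of them with probability at most $(Q+1)k^2/r^2$. Otherwise the actual run is the same.

In both cases, let $\ell\to\infty$. ∎

## 4 Numerical Example

The example of Theorem 1 uses long distances. This section shows that the bound $1/2-\epsilon$ also fails within the simulation ranges of [1].

### 4.1 Surveillance Scenario

Take a $10\text{ km}\times10\text{ km}$ square, 10 UAVs and 200 tasks, with $\lambda_d=0.95$, $\lambda=0.98$ and $\epsilon=0.05$. Every task has importance $1$.

All UAVs start at one corner. That corner holds 170 tasks of fitness $0.5$ for every UAV. Each UAV also has one task of its own at each of the other three corners. Such a task has fitness $1$ for its owner and $0.5$ for the others.

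### 4.2 Results

Let $q=0.95^{10}\approx0.5987$ and $\beta=0.98q$. We claim that in every threshold run, each UAV first visits its own three tasks along the perimeter.

Suppose that every UAV has made $t-1$ such moves, where $t\le3$. An own task at an adjacent corner has gain $\beta^t$. Any other task has weight $0.5$ or lies across a diagonal, and $0.95^{10\sqrt2}<0.5$. Its gain is therefore at most $(0.5/q)\beta^t<0.84\beta^t$. After its $t$-th move, a UAV has no gain above $\beta^{t+1}$. The first threshold that is at most $\beta^t$ exceeds $0.95\beta^t$. At that threshold, exactly the $t$-th moves are made, which proves the claim.

A UAV then needs 40 km in total to return to the other 170 tasks. Their value is largest when they are split evenly. The average value per UAV is thus at most

$$\beta+\beta^2+\beta^3+0.5\,q^4\sum_{t=4}^{20}0.98^t<2.$$

If each UAV instead performs 17 tasks at the start and then visits its own three, it collects

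$$0.5\sum_{t=1}^{17}0.98^t+0.98^{17}(\beta+\beta^2+\beta^3)>7.9.$$

The ratio is below $0.26$, whereas $1/2-\epsilon=0.45$. This instance is constructed, so it does not contradict the averages over random instances reported in [1].

## 5 Conclusions

This paper determined the limits of marginal gain based allocation for the doubly discounted objective of [1]. For fixed $\lambda<1$, the ratio of threshold greedy approaches $(1-\lambda)/(2-\lambda)$, and a matching improves it to $1-\lambda$. With robot-specific metrics and $n\le r$, any further constant improvement costs as many evaluations as learning the entire objective, up to a constant factor. For $8/h_r\le\alpha\le1$, randomisation reduces the required budget from $\Theta(\alpha r^2)$ to $\Theta(\alpha^2r^2+r)$.

Two questions remain. One is whether Theorem 2(b) holds when the exact value of a whole list, however long, costs a single evaluation. The other is the tight dependence on $\alpha$ when all task values are equal.

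## Appendix A: Analysis of the Objective Function

**Proof of Lemma 1.** The excesses telescope:

$$\sum_{i=2}^tx_a(j_{i-1},j_i)=\tau_t-D_a(s_a,j_t).$$

Since $\pi_{aj}=\lambda w_{aj}e^{-D_a(s_a,j)}$, part (1) follows.

Deleting tasks cannot increase the position of a remaining task. By the triangle inequality, it cannot increase the distance travelled before that task either. This proves part (2).

For part (3), evaluate all lists of one or two tasks from $U$. There are $|U|^2$ of them. The list $(v)$ returns $\pi_{av}>0$, and the list $(u,v)$ returns $\lambda\pi_{av}e^{-x_a(u,v)}$. These answers determine all prizes and excesses on $U$, and hence every term by part (1). ∎
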